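# On-Policy Collapse: A Sharp Length Threshold for Distilling Draft Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding is fast when a draft model agrees with the target model on the target's text. DistillSpec trains the drafter on its own text instead, which is cheaper to generate. We ask which drafter this produces when the drafter sees only the last $\ell$ tokens and the target learns from its whole context. For a Gaussian Bayesian target with prior variance $\sigma^2$, we find a sharp transition. Under reverse KL, the rejection probability is asymptotically only $\pi/\sqrt8\approx1.11$ times the optimum before position $4\sigma^2\ell^2/\pi^2$. After that position the drafter ignores its context. On longer sequences its on-policy loss tends to zero, while its acceptance rate can be arbitrarily small. We also determine the thresholds for forward KL and for a discrete copying model. Finally, on a finite vocabulary, collapse occurs for every exchangeable target with probabilities bounded away from zero, and any fixed fraction of target-generated data prevents it.

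## 1 Introduction

Speculative decoding (SD) uses a small draft model to propose tokens that a large target model then verifies (Leviathan et al., 2023; Chen et al., 2023). Its output follows the target distribution, so its acceptance rate is an average over contexts written by the target.

DistillSpec (Zhou et al., 2024) recommends distilling on contexts written by the drafter. In their experiments this *on-policy* data is competitive with target data. Their Theorem 4.1 states that an on-policy total variation loss $\epsilon$ gives acceptance rate at least $1-T\epsilon$ on outputs of length $T$. This says nothing once $\epsilon\ge1/T$, the usual situation for a drafter of limited capacity.

We therefore ask: **which drafter does on-policy distillation produce, and for how long a sequence does it remain good?** We limit capacity by a context window of $\ell$ tokens, a device used in long-context SD (Sadhukhan et al., 2024). The target infers a latent topic from its context, a standard model of in-context learning (Xie et al., 2022). A window reveals the topic to accuracy about $\ell^{-1/2}$, so a good drafter exists at every length.

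On-policy training can still destroy that drafter. In the target's text, every token is fresh evidence about the topic. In the drafter's text, every token is a noisy copy of the drafter's previous estimate. The estimate drifts, and the fitted drafter compensates by shrinking it toward the prior. The target reads the resulting text and comes to agree with it.

Our contributions are:

(i) We solve this feedback for a Gaussian target under both KL divergences, with no restriction on the drafter except its window. We obtain its weights, its rejection probability and the position at which it collapses, all with exact leading constants (Theorem 4.1).

(ii) We prove the same transition for discrete tokens, with a Pólya urn target and a copying drafter (Theorem 4.2).

(iii) For general exchangeable targets, we prove that purely on-policy training collapses and that any fixed fraction of target data prevents this (Theorem 5.1). We also give a remedy that needs no target generation (Proposition 5.2).

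## 2 Related Work

**Distillation for SD.** DistillSpec builds on the on-policy distillation of Agarwal et al. (2024). Experiments on the choice of data are mixed. Liu et al. (2023) obtain their best acceptance rates from target samples. Lei et al. (2026) report that draft-only rollouts degenerate for drafters that depend on target features. Outside SD, Kaur et al. (2026) observe degradation when the teacher has privileged context, and Di et al. (2026) compare on-policy and off-policy objectives with several teachers. We know of no earlier derivation of the on-policy solution for a windowed student, or of a length threshold for it.

**Imitation with hidden context.** The position-by-position solution that we study is the forward training of Ross and Bagnell (2010). The closest theory is that of Ortega et al. (2021) and Swamy et al. (2022). Their expert observes a hidden context that the learner's actions cannot change, and on-policy training beats off-policy training. Our target infers the context from the learner's tokens, and performance is measured on the target's text. The ordering then reverses.

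**Short memory and collapse.** Sharan et al. (2018) show that short windows predict well when past and future share bounded information. Our results show that on-policy training can miss such predictors. The effect differs from recursive model collapse (Shumailov et al., 2024), since our teacher never changes and there is no sampling error. Our proofs use projection updates in the style of Levinson (1947) and classical coupling arguments (Lindvall, 1992).

## 3 Background

**Notation.** Outputs have fixed length $T$ and there is no prompt. After $t$ tokens, the target predicts $p_t=p(\cdot\mid Y_1,\dots,Y_t)$. The drafter predicts $q_t=q(\cdot\mid t,W_t)$, where $W_t$ consists of the last $\min(t,\ell)$ tokens. We write $\mathbb E_p$ and $\mathbb E_q$ for expectations over text generated by each model.

**Acceptance rate.** SD rejects a token with probability $\mathrm{TV}(p_t,q_t)$ (Leviathan et al., 2023). The rejection probability at position $t$ and the sequence-level acceptance rate are
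$$\rho_t=\mathbb E_p\,\mathrm{TV}(p_t,q_t),\qquad \alpha_T=1-\frac1T\sum_{t<T}\rho_t .$$

**Distillation.** DistillSpec samples text and updates the drafter without differentiating through the sampling. We study the population fixed points of this procedure. For a divergence $D$ and a target-data fraction $\lambda\in[0,1]$, a *distilled drafter* satisfies
$$q\in\operatorname*{arg\,min}_{q'}\ \sum_{t<T}\big(\lambda\,\mathbb E_p+(1-\lambda)\,\mathbb E_q\big)\,D(p_t,q'_t).\tag{1}$$
The on-policy case is $\lambda=0$. Forward KL (FKL) is $\mathrm{KL}(p_t\|q_t)$, reverse KL (RKL) is $\mathrm{KL}(q_t\|p_t)$, and JSD is the Jensen–Shannon divergence.

Unless stated otherwise, $q'$ ranges over all drafters with window $\ell$. The data at position $t$ depend only on $q_0,\dots,q_{t-1}$. Hence, when the minimizer at each position is unique, (1) has a unique solution, whose component $q_t$ does not depend on $T$. Repeated exact refitting reaches this solution within $T$ rounds.

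## 4 The On-Policy Drafter

**A Gaussian target.** Let $\theta\sim N(0,\sigma^2)$, and let the tokens be independent $N(\theta,1)$ given $\theta$. With $\kappa=\sigma^{-2}$, the target predicts
$$p_t=N(m_t,1+g_t),\qquad m_t=g_t\sum_{s\le t}Y_s,\qquad g_t=\frac1{t+\kappa}.$$

We define a threshold $z_*$ and a variance profile $n(z)$ for each divergence. For RKL, put $z_*=\sigma^2$ and $n(z)=1$. For FKL, put $F(z)=2(e^z-1-z)/z^2$ and
$$\int_0^{z_*}F(z)\,dz=\sigma^2,\qquad n(z)=\begin{cases}F(z),&z\le z_*,\\ 1+(F(z_*)-1)(z_*/z)^2,&z>z_*.\end{cases}$$

**Theorem 4.1.** *Fix $\sigma$, and let $D$ be RKL or FKL. For $t\ge\ell$, the on-policy drafter has the form $q_t=N\big(\sum_{k=0}^{\ell-1}\omega_{t,k}Y_{t-k},\,n_t\big)$ with positive weights. Let $\ell\to\infty$ with $\pi^2t/(4\ell^2)\to z\in(0,\infty]$. Then $n_t\to n(z)$, and the following hold.*

*(a) If $z<z_*$, then*
$$\max_k\Big|\ell\,\omega_{t,k}-\frac\pi2\sin\frac{\pi k}{2\ell}\Big|\to0,\qquad \rho_t\to\mathrm{TV}\big(N(0,1),N(0,n(z))\big).$$
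*For RKL, more precisely, $\rho_t\sim1/\sqrt{8\ell}$.*

*(b) If $z>z_*$, then*
$$\sum_k\omega_{t,k}\to0,\qquad \rho_t\to\mathbb E\,\mathrm{TV}\big(N(\theta,1),N(0,n(z))\big).$$
*When $n(z)=1$, this limit is $\frac2\pi\arctan\frac\sigma2$.*

*(c) If $z=\infty$, then $\mathbb E_q\,\mathrm{TV}(p_t,q_t)\to0$.*

*(d) For every $z$, distillation on target data ($\lambda=1$) gives $\rho_t\sim1/(\pi\sqrt\ell)$. This is asymptotically optimal among all drafters with window $\ell$.*

Before the threshold, on-policy RKL thus incurs only 11% more rejections than the best possible drafter. FKL degrades steadily by inflating its variance, and it collapses earlier because $F>1$.

If $T/\ell^2\to\infty$, averaging over positions shows that, for both divergences,
$$\epsilon=\frac1T\sum_{t<T}\mathbb E_q\mathrm{TV}(p_t,q_t)\to0,\qquad \alpha_T\to\frac2\pi\arctan\frac2\sigma .$$
The second limit is arbitrarily small for large $\sigma$, whereas target data gives $\alpha_T\to1$.

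The proof is in Appendix A. Its main observation is that distillation conserves the covariance between a token and the target's belief while that token stays in the window. This turns the drafter's normal equations into a discrete vibrating-string equation, whose mass density is the signal lost per step. Each new loss is approximately an average of the previous $\ell$ losses, so the density becomes constant. The boundary conditions then force a loss of $\pi^2/(4\ell^2)$ per step and per unit of noise. Collapse occurs when the initial signal $\sigma^2$ is exhausted.

**Other divergences.** Suppose the drafter is a Gaussian of variance $1+g_t$ and learns only its mean, as an arbitrary function of $(t,W_t)$. Then FKL, RKL, JSD and TV all produce the RKL drafter of Theorem 4.1 (Appendix A.1). In that class, tuning among these divergences does not move the threshold.

**Discrete tokens.** Take a vocabulary of size $K\ge2$ with uniform distribution $\nu$, and let $e_y$ be the point mass at $y$. The Pólya urn target is
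$$p_t=g_t\Big(\kappa\nu+\sum_{s\le t}e_{Y_s}\Big).$$
Equivalently, its tokens are independent draws from $\theta\sim\mathrm{Dirichlet}(\kappa\nu)$. A *copying drafter* copies $Y_{t-k}$ with probability $\omega_{t,k}$ for $k<\min(t,\ell)$, and otherwise samples from $\nu$. We fit the numbers $\omega_{t,k}$ with the squared loss $D(p,q)=|p-q|_2^2$.

**Theorem 4.2.** *Fix $K$ and $\kappa$, put $z_*=\log(1+1/\kappa)$, and take the limit of Theorem 4.1.*

*(a) If $z<z_*$, the on-policy copying drafter has the same sine weights. Its rejection probability is asymptotic to $\pi/\sqrt8$ times that of the target-data copying drafter, which is $\Theta(\ell^{-1/2})$.*

*(b) If $z>z_*$, then $\sum_k\omega_{t,k}\to0$ and $\rho_t\to\mathbb E\,\mathrm{TV}(\theta,\nu)$. This limit is $1-O_\kappa(K^{-1/2})$.*

For a large vocabulary, token acceptance therefore falls from nearly one to nearly zero at position $(4/\pi^2)\log(1+1/\kappa)\,\ell^2$.

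## 5 Distillation Recipe

**Mixing in target data.** Eventual collapse does not depend on the linear structure above. Let $\Delta_\eta$ be the set of distributions on $K$ tokens with all entries at least $\eta>0$. Let the target draw $\theta$ from an arbitrary prior on $\Delta_\eta$ and then draw tokens independently from $\theta$. Define
$$\alpha_0=1-\min_{\nu'}\mathbb E\,\mathrm{TV}(\theta,\nu').$$
This is the best limiting acceptance rate of a drafter that ignores its context. It is below one unless the prior is a point mass.

The next theorem also covers *position-blind* drafters, which are arbitrary functions of $W_t$ alone.

**Theorem 5.1.** *Fix $\ell$, and let $D$ be FKL, RKL or JSD. For each $T$, take any solution of (1), either among all drafters with window $\ell$ or among the position-blind ones.*

*(a) If $\lambda=0$, then $\limsup_{T\to\infty}\alpha_T\le\alpha_0$.*

*(b) If $\lambda>0$, then $\liminf_{T\to\infty}\alpha_T\ge1-C\lambda^{-1/2}\ell^{-1/4}$, where $C$ depends only on $K$ and $\eta$.*

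Without target data, no finite window helps in the long run. With any fixed fraction of it, the limiting acceptance rate tends to one as the window grows.

The proof is in Appendix B. For (a), the drafter's window becomes independent of the target's belief. For (b), predicting with window frequencies is nearly as good as any drafter on that drafter's own text. The on-policy loss therefore offers almost no resistance to the target-data loss.

**Shortening the teacher's context.** A second remedy is elementary.

**Proposition 5.2.** *In any of the three settings, replace the label $p_t$ in (1) by the target's prediction on the input $W_t$ alone. Then, for every $\lambda$ and each divergence considered, the distilled drafter is $\mathbb E_p[p_t\mid W_t]$. This is the FKL optimum on target data.*

*Proof.* The new label is a function of the window and belongs to the drafter class. It is therefore the unique zero-loss prediction, up to null sets. It has full support, so its null sets are those of the target. By exchangeability, it equals the target's conditional law of $Y_{t+1}$ given $W_t$, which is $\mathbb E_p[p_t\mid W_t]$. ∎

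This requires one target evaluation per window, but the evaluations can run in parallel.

**Recommendation.** For windowed drafters and long outputs, these results favor retaining some target data or matching the teacher's context to the drafter's. They also favor validating on target text, since the on-policy loss can vanish for a collapsed drafter.

## 6 Conclusion

In the solvable models studied here, on-policy distillation can stay within 11% of the target-data rejection probability until a sharp threshold of order $\ell^2$. Beyond it, the drafter stops using its context. Eventual collapse holds for a broad class of exchangeable targets and has simple remedies.

Our results concern population fixed points for stylized targets, and we have not tested them on neural models. For unrestricted drafters on a finite vocabulary, we prove that collapse occurs but do not determine when.

## Appendix A: Proofs of Theorems 4.1 and 4.2

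Throughout, $\ell\ge2$, $\sigma^2=1/\kappa$ and $R=1+\sigma^2$. Constants $C$ depend only on $\sigma$.

### A.1 A common recursion

Define vectors in a Hilbert space as follows. Let $m_t=g_t\sum_{s\le t}Y_s$, and let $\mu_t$ be its orthogonal projection onto the span of the window $W_t$. Put
$$V_t=\|\mu_t\|^2,\qquad v_t=\|m_t-\mu_t\|^2,\qquad Y_{t+1}=\mu_t+\xi_{t+1}.$$
Here $\xi_{t+1}$ is orthogonal to $Y_1,\dots,Y_t$, and its squared norm $n_t$ follows one of three rules:
$$\text{(R)}\ \ n_t=1+g_t,\qquad \text{(F)}\ \ n_t=1+g_t+v_t,\qquad \text{(U)}\ \ n_t=R-V_t .$$

**Gaussian target.** Suppose $Y_1,\dots,Y_t$ are centered and jointly Gaussian under $q$. Given $W_t$, the law of $m_t$ is $N(\mu_t,v_t)$. The unique FKL minimizer is $\mathbb E_q[p_t\mid W_t]=N(\mu_t,1+g_t+v_t)$. The unique RKL minimizer is proportional to $\exp\mathbb E_q[\log p_t\mid W_t]$, so it is $N(\mu_t,1+g_t)$. Gaussianity propagates, and we obtain (F) and (R) in $L^2(q)$. Uniqueness is up to Lebesgue null sets, which do not affect $\rho_t$.

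If the drafter's variance is fixed at $1+g_t$, each of the four divergences is a function of the distance between the two means. This function is nondecreasing by data processing, and it vanishes only at zero. A nondegenerate Gaussian gives an interval of fixed length its largest probability only when the interval is centered at the mean. Hence $\mu_t$ is the unique optimal mean, as it also is when $v_t=0$. This gives (R).

**Urn target.** Encode token $y$ as $\gamma(e_y-\nu)$, with $\gamma$ chosen so that its squared length is $R$. Then $\gamma(p_t-\nu)=m_t$. The conditional mean of a copying drafter's next encoded token is $\sum_k\omega_{t,k}Y_{t-k}$, so least squares is projection onto the window. Lemma A.2 shows that the projection weights are positive and sum to less than one. For $t\le\ell$, they all equal $g_t$. Thus the constraints on the weights never bind, and by induction the process satisfies (U).

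### A.2 Exact identities

Define $c_s=\langle m_s,Y_s\rangle$, $r_s=\|Y_s\|^2-c_s$ and $d_s=c_{s-1}-c_s$. In a step from $t$ to $t+1$, write $g=g_{t+1}$. We have
$$m_{t+1}=(1-g)m_t+gY_{t+1},\qquad g=(1-g)g_t,\qquad g_t-g=g\,g_t.$$

Let $\tilde\mu=(1-g)\mu_t+gY_{t+1}=\mu_t+g\xi_{t+1}$. The difference $m_{t+1}-\tilde\mu=(1-g)(m_t-\mu_t)$ is orthogonal to $W_t$ and $Y_{t+1}$. So $\mu_{t+1}$ is also the projection of $\tilde\mu$ onto the new window. Setting $L_t=\|\tilde\mu-\mu_{t+1}\|^2$, we get
$$V_{t+1}=V_t+g^2n_t-L_t,\qquad v_{t+1}=(1-g)^2v_t+L_t.\tag{2}$$
For $t<\ell$ no token leaves the window, and $L_t=v_t=0$.

**Lemma A.1.** *For $s<t\le s+\ell$, we have $\langle Y_t,Y_s\rangle=\langle m_t,Y_s\rangle=c_s$. Moreover $c_1=\sigma^2$, $r_1=1$, $1\le r_s\le R$, and*
$$r_{t+1}=(1-g)n_t,\qquad c_{t+1}=V_t+g_tr_{t+1}>0,\tag{3}$$
$$d_{t+2}=\begin{cases}L_t&\text{(R)},\\ (1-g_{t+2})L_t+2g(1-g)g_{t+2}v_t&\text{(F)},\\ (1-g_{t+2})L_t&\text{(U)}.\end{cases}\tag{4}$$
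*In particular $d_{t+2}\ge L_t/2\ge0$, and $d_s=0$ for $2\le s\le\ell+1$.*

*Proof.* If $Y_s$ is in $W_t$, then $\langle Y_{t+1},Y_s\rangle=\langle\mu_t,Y_s\rangle=\langle m_t,Y_s\rangle$. Since $m_{t+1}$ is a convex combination of $m_t$ and $Y_{t+1}$, the first claim follows by induction on $t$.

Next, $\|Y_{t+1}\|^2=V_t+n_t$ and $\langle m_t,Y_{t+1}\rangle=V_t$. Thus $c_{t+1}=V_t+gn_t$, which gives the equalities in (3) and the initial values.

In (R) we have $c_{t+1}=V_t+g_t$ and $r_{t+1}=1$. In (F) we have $c_{t+1}=V_t+g_t+gv_t$ and $r_{t+1}=1+(1-g)v_t$. Substituting (2) and $g_{t+2}=g/(1+g)$ gives (4). In both cases, (2) shows that $V_t+v_t$ grows by at most $g^2(1+g_t)=g_t-g_{t+1}$ per step. Hence $v_t\le g_0=\sigma^2$, which bounds $r$.

In (U), (2) gives $n_{t+1}=(1-g^2)n_t+L_t>0$. Since $(1-g_{t+2})(1-g^2)=1-g$, it follows that $r_{t+2}=r_{t+1}+(1-g_{t+2})L_t$. Together with $c_s+r_s=R$ and $c_s>0$, this proves (4) and the bounds on $r$. ∎

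Now fix $t\ge\ell$, and let $o=t-\ell+1$ be the oldest index in the window. Write
$$\mu_t=\sum_{s=o}^tw_sY_s,\qquad u_s=1-\sum_{i=s}^tw_i,\qquad J_s=r_sw_s .$$
As a boundary convention, put $w_{t+1}=g_t$, $J_{t+1}=r_{t+1}g_t$, $u_{t+1}=1$ and $u_{t+2}=1+g_t$. These arrays depend on $t$. To compare different times, we write $\delta_t=u_o$ and $j_t=J_o$.

**Lemma A.2.** *All the $w_s$ and $u_s$ are positive, and*
$$J_o=c_ou_o,\qquad u_s=u_{s-1}+\frac{J_{s-1}}{r_{s-1}},\qquad J_s=J_{s-1}-d_su_s\quad(o<s\le t+1).\tag{5}$$
*Furthermore,*
$$L_t=(1-g)\,\frac{j_t}{r_o}\,\big(j_{t+1}+d_{o+1}\delta_{t+1}\big).\tag{6}$$

*Proof.* By Lemma A.1, the normal equations are
$$J_s+\sum_{i=o}^tc_{\min(s,i)}w_i=c_s\qquad(o\le s\le t).$$
The first equation and the successive differences are exactly (5) for $s\le t$. The last equation gives $J_t=c_t-\langle m_t,\mu_t\rangle=c_t-V_t$. By (3), this is (5) at $s=t+1$.

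For positivity, let $(U_s,I_s)$ solve the recurrence for $(u_s,J_s)$ from $U_o=1$ and $I_o=c_o$. Suppose $I_o,\dots,I_k>0$ for some $k\le t$. Then $U_{k+1}>0$. By the equivalence just shown, the weights $I_s/(r_sU_{k+1})$ give the projection of $m_k$ onto $\mathrm{span}(Y_o,\dots,Y_k)$. This projection has squared norm $c_k-I_k/U_{k+1}$. These tokens lie in $W_k$, so
$$c_k-I_k/U_{k+1}\le V_k<c_{k+1}.$$
Thus $I_{k+1}=I_k-d_{k+1}U_{k+1}>0$. Induction up to $k=t$ proves positivity.

Finally, $\tilde\mu-\mu_{t+1}$ is orthogonal to $Y_{o+1},\dots,Y_{t+1}$. Therefore
$$L_t=\langle\tilde\mu,\tilde\mu-\mu_{t+1}\rangle=(1-g)w_o\langle Y_o,\tilde\mu-\mu_{t+1}\rangle=(1-g)w_o\,c_o\delta_{t+1},$$
where the last step uses Lemma A.1. Since $j_{t+1}=c_{o+1}\delta_{t+1}$, this is (6). ∎

### A.3 The sine profile

**Lemma A.3.** *For $t\ge\ell$ and $o\le s\le t$,*
$$u_s\ge\frac{s-o}{R\ell},\qquad \sum_{i=o}^tw_i\le\ell c_o,\qquad \frac{c_o}{1+\ell c_o}\le j_t\le\frac{7R}\ell .$$
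*The one-step changes of $c$, $r$ and $v$ are at most $C/\ell^2$ in absolute value at all times. For every $s\ge\ell+2$,*
$$d_s\ge C^{-1}\min(c_s,1/\ell)^2.\tag{7}$$

*Proof.* By (5), $J_s$ is nonincreasing in $s$. Hence
$$u_s\ge(s-o)J_s/R,\qquad 1-u_s\le(t+1-s)J_s .$$
Eliminating $J_s$ gives the bound on $u_s$. At $s=o$, the second inequality reads $1-\delta_t\le\ell c_o\delta_t$. This gives the bound on $\sum w_i$ and the lower bound on $j_t$.

Take $s=o+\lfloor\ell/2\rfloor$. Since $u$ is increasing, (5) gives
$$\sum_{i=s+1}^{t+1}d_i\le\frac{J_s}{u_s}\le\frac{3R}\ell .$$
This holds for every $t\ge\ell$, and $d_i=0$ for $i\le\ell+1$. So any $\lceil\ell/2\rceil$ consecutive decrements sum to at most $3R/\ell$. Therefore $j_t\le J_{t+1}+\sum_{i=o+1}^{t+1}d_i\le7R/\ell$.

Now (6) gives $L_t\le C/\ell^2$, and (4) gives $d_{t+2}\le C/\ell^2$. By (2), $v_t\le Ct/\ell^2$, so both $gv_t$ and $|v_{t+1}-v_t|$ are at most $C/\ell^2$. The formulas for $r$ in the proof of Lemma A.1 then bound its increments.

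Lastly, $d_{t+2}\ge L_t/2\ge j_tj_{t+1}/(4R)$. The lower bound on $j$ and the monotonicity of $c$ give (7). ∎

Call a sequence of pairs $(\ell,t)$ *admissible* if $\ell$, $t/\ell$ and $\ell c_t$ all tend to infinity. By Lemma A.3, shifting $t$ by $O(\ell)$ preserves admissibility and multiplies $r_t$ by $1+O(1/\ell)$.

**Lemma A.4.** *Along every admissible sequence,*
$$\frac{\ell^2d_t}{r_t}\to\frac{\pi^2}4,\qquad\frac{\ell^2L_t}{r_t}\to\frac{\pi^2}4,\qquad \max_{o\le s\le t}\Big|\ell w_s-\frac\pi2\cos\frac{\pi(s-o)}{2\ell}\Big|\to0 .$$

*Proof.* Put $h_t=\ell j_t/r_t$. Along any admissible sequence, $h_t$ eventually lies in $[1/(2R),7R]$, and $u_o=j_t/c_o\to0$. For $o<s\le t+1$, put $a_s=\ell^2d_s/r_t$. By (4) and (6), uniformly in $s$,
$$a_s=h_{s-2}h_{s-1}+o(1).\tag{8}$$

*An averaging identity.* By (5), $J_{s-1}^2-J_s^2=d_su_s(J_{s-1}+J_s)$. Sum over $s$ and use $\ell J_{t+1}\to0$ to obtain
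$$h_t^2=\sum_{s=o+1}^{t+1}k_sa_s+o(1),\qquad k_s=u_s(w_{s-1}+w_s).\tag{9}$$
The weights telescope: $\sum_sk_s=u_{t+1}u_{t+2}-u_ou_{o+1}\to1$.

They are also spread over the window. Let $x=(s-o)/\ell$. Lemma A.3 gives $u_s\ge x/R$. Equations (5) and (7) give $J_s\ge u_s(1-x)/(C\ell)$. Hence
$$k_s\ge x^2(1-x)/(C\ell).\tag{10}$$

*Extremal sequences.* Let $A$ be the supremum of all limit points of $h_t$ along admissible sequences. A diagonal choice gives an admissible sequence with $h_t\to A$. Shifted sequences are also admissible, so (8) gives $\max_sa_s\le A^2+o(1)$. Then (9) forces $\sum_sk_s|a_s-A^2|\to0$. By (10) and the boundedness of $a_s$,
$$\frac1\ell\sum_s|a_s-A^2|\to0.\tag{11}$$

Interpolate $u_s$ and $\ell J_s/r_t$ linearly as functions of $x\in[0,1]$. They are uniformly bounded and uniformly Lipschitz. By (5) and (11), every subsequential uniform limit $(f,\varphi)$ satisfies
$$f'=\varphi,\qquad\varphi'=-A^2f,\qquad f(0)=0,\qquad f(1)=1,\qquad\varphi(1)=0,\qquad\varphi\ge0 .$$
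So $\varphi$ is a positive multiple of $\cos(Ax)$ whose first zero is at $x=1$. This forces $A=\pi/2$ and $f(x)=\sin(\pi x/2)$.

Apply the same argument with $A$ equal to the infimum of the limit points, using $\min_sa_s\ge A^2-o(1)$. The infimum is then also $\pi/2$. Thus $h_t\to\pi/2$ along every admissible sequence. Equations (8) and (6) give the first two limits. Since (11) now holds along every admissible sequence, the limiting differential equation gives the third. ∎

### A.4 The threshold

*Proof of Theorems 4.1 and 4.2.* Interpolate $c_t$, $r_t$ and $v_t$ as functions of $z=\pi^2t/(4\ell^2)$. By Lemma A.3 they are uniformly Lipschitz. Take a locally uniform subsequential limit $(c,r,v)$, and let $z_*\in(0,\infty]$ be the first zero of $c$. We have $c(0)=\sigma^2$ and $v(0)=0$.

Lemma A.4 applies uniformly on compact subsets of $(0,z_*)$. Together with (2), it gives
$$c'=-r,\qquad v'=r-2v/z\qquad(0<z<z_*).$$
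We solve this in each case.

- In (R), $r=1$, so $z_*=\sigma^2$.
- In (U), $r=R-c$. So $r=e^z$ and $z_*=\log(1+\sigma^2)$.
- In (F), $r=1+v$. So $(z^2e^{-z}v)'=z^2e^{-z}$, which gives $r=F$ and $\int_0^{z_*}F=\sigma^2$.

Beyond $z_*$ we have $c=0$. Since $L_t\le2d_{t+2}$, the remaining losses $L_t$ sum to $o(1)$. Unrolling (2) gives
$$v_t=\sum_{s<t}(g_t/g_{s+1})^2L_s,\qquad \sum_sL_s\le2\sigma^2 .$$
It follows that $v(z)=v(z_*)(z_*/z)^2$ for $z>z_*$, and that $v_t\to0$ when $z=\infty$. The limits are unique, so the full sequence converges. In the Gaussian cases, this proves $n_t\to n(z)$. It also proves Theorem 4.1(c), since the means and variances of $p_t$ and $q_t$ then merge under $q$.

*Before the threshold.* Lemma A.4 gives the sine profile. Hence $\sum_{s=o}^t w_s^2\sim\pi^2/(8\ell)$. Also $\delta_t=j_t/c_o=O(1/\ell)$.

Under the Gaussian target, write $Y_s=\theta+\zeta_s$. The difference between the two predictive means is
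$$(m_t-\theta)+\delta_t\theta-\sum_{s=o}^tw_s\zeta_s.\tag{12}$$
The first two terms are $O(1/\ell)$ in $L^2(p)$, because $\mathbb E_p(m_t-\theta)^2=g_t$. So (12) is a centered Gaussian with variance asymptotic to $\pi^2/(8\ell)$. This gives the limit of $\rho_t$.

For $X\sim N(0,\tau^2)$ and an independent standard normal $Z$,
$$\mathbb E\,\mathrm{TV}\big(N(X,b),N(0,b)\big)=\Pr\Big(|Z|\le\frac{|X|}{2\sqrt b}\Big)=\frac2\pi\arctan\frac\tau{2\sqrt b}.\tag{13}$$
For RKL, this gives $\rho_t\sim1/\sqrt{8\ell}$.

Under the urn target, the same decomposition gives
$$q_t-p_t=\sum_{s=o}^tw_s(e_{Y_s}-\theta)+O_{L^2}(1/\ell).$$
Apply the Lindeberg central limit theorem conditionally on $\theta$. Bounded second moments give uniform integrability, so
$$\rho_t\sim\Big(\frac1{2\pi}\sum_{s=o}^tw_s^2\Big)^{1/2}\sum_y\mathbb E\sqrt{\theta_y(1-\theta_y)} .$$
The target-data drafter is $\mathbb E_p[p_t\mid W_t]$, whose weights all equal $g_\ell$. The same formula applies to it, and the ratio tends to $\pi/\sqrt8$.

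*After the threshold.* Let $z>z_*$, and choose times $t'$ corresponding to a fixed $z'\in(z_*,z)$. Then $c_{t'}\to0$. Suppose $\ell c_o\ge\varepsilon$ along a subsequence, for some $\varepsilon\in(0,1)$. By (7) and monotonicity,
$$c_{t'}\ge(o-t')\,\varepsilon^2/(C\ell^2),$$
which is bounded away from zero. This contradiction shows that $\sum_{s=o}^t w_s\le\ell c_o\to0$.

On target text, the drafter's mean therefore tends to zero in the Gaussian model, and $q_t\to\nu$ in the urn model. The target's posterior mean tends to $\theta$ in $L^2$. This gives both limits of $\rho_t$, and (13) gives the arctangent formula. For the urn, the moment formula for the beta distribution gives
$$1-\mathbb E\,\mathrm{TV}(\theta,\nu)=\sum_y\mathbb E\min(\theta_y,1/K)\le\sqrt K\,\mathbb E\sqrt{\theta_1}=\sqrt K\,\frac{\Gamma(\kappa/K+\frac12)\,\Gamma(\kappa)}{\Gamma(\kappa/K)\,\Gamma(\kappa+\frac12)}=O_\kappa(K^{-1/2}).$$

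*Target data.* Under the Gaussian target, $m_t$ given $W_t$ has law $N(\bar\mu,g_\ell-g_t)$, where $\bar\mu=g_\ell\sum_{s=o}^tY_s$. The RKL optimum is $N(\bar\mu,1+g_t)$, and the FKL optimum differs from it by $O(1/\ell)$ in total variation. By (13), both have $\rho_t\sim1/(\pi\sqrt\ell)$.

For optimality, let $B=(\bar\mu,\infty)$. Given $W_t$, the variable $p_t(B)$ has median $1/2$, while $q_t(B)$ is constant for any drafter. Hence
$$\rho_t\ge\mathbb E_p|p_t(B)-\tfrac12|\sim\frac{\mathbb E_p|m_t-\bar\mu|}{\sqrt{2\pi}}\sim\frac1{\pi\sqrt\ell}.\qquad∎$$

## Appendix B: Proof of Theorem 5.1

Here $K$, $\eta$, $\ell$ and the prior are fixed. The prediction $p_t\in\Delta_\eta$ is a function of the count vector $N_t=\sum_{s\le t}e_{Y_s}$.

Each of the three divergences has the form $\sum_yp_yf(q_y/p_y)$ with $f$ strictly convex. Suppose $q_y<\eta/K$, and choose $y'$ with $q_{y'}\ge1/K$. Then
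$$q_y/p_y\le q_y/\eta<1/K\le q_{y'}/p_{y'}\qquad\text{for every }p\in\Delta_\eta .$$
Moving a little mass from $y'$ to $y$ therefore lowers the loss for all such $p$. So every distilled drafter takes values in $\Delta_{\eta/K}$ at the windows it can reach. By induction on $t$, it reaches all windows.

On $\Delta_{\eta/K}\times\Delta_{\eta/K}$, each divergence is bounded, Lipschitz, and uniformly strongly convex in its second argument.

**Lemma B.1.** *Under $q$, the following hold as $t\to\infty$, uniformly over drafters with values in $\Delta_{\eta/K}$.*

*(i) The law of $(N_t,W_t)$ is within $o(1)$ in total variation of a product law.*

*(ii) $\mathbb E_q|p_{t+1}-p_t|_2\to0$.*

*Proof.* Generate each token by first tossing an independent coin with heads probability $\eta$. On heads, draw uniformly from the vocabulary. On tails, draw from the residual distribution $(q_t-\eta\nu)/(1-\eta)$.

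Call position $s$ *free* if coins $s,\dots,s+\ell$ are all heads. A free token influences no other token. Let $k=\lceil t^{1/4}\rceil$, with $t$ large enough that $k\ge\ell$, and let $G$ count the free positions up to $t-k$. Chebyshev's inequality gives $G\ge\eta^{\ell+1}t/2$ with probability $1-o(1)$. Given all coins and all other tokens, these $G$ tokens are independent and uniform. Let $M$ be their count vector.

Let $M'$ be a uniform multinomial vector with $G+1$ trials. The law of $M+e_y$ has density $KM'_y/(G+1)$ with respect to that of $M'$. This density has variance $(K-1)/(G+1)$, so
$$\mathrm{TV}(M+e_y,\,M+e_{y'})\le\sqrt{K/(G+1)},\tag{14}$$
where TV compares the laws.

(i) Applying (14) $k$ times shows that the laws of $(N_t,W_t)$ and $(N_{t-k}+ke_1,W_t)$ are $o(1)$ apart. With probability at least $1-(1-\eta^\ell)^{\lfloor k/\ell\rfloor}$, there are $\ell$ consecutive heads in $(t-k,t]$. On that event, $W_t$ depends only on the randomness used after time $t-k$, which is independent of $N_{t-k}$. This proves (i).

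(ii) Let $Z(N)=\mathbb E\prod_y\theta_y^{N_y}$, with the expectation over the prior. For fixed $y,y'$, put $H(N)=\log\big(Z(N+e_y)/Z(N+e_{y'})\big)$. Then $|H|\le\log(1/\eta)$, so (14) gives
$$\mathbb E_q\big[H(N_t+e_y)-H(N_t+e_{y'})\big]\to0 .$$
Write $\mathbb E^t$ for the posterior expectation given $N_t$. The expression in brackets equals
$$\log\frac{\mathbb E^t[\theta_y^2]\;\mathbb E^t[\theta_{y'}^2]}{\mathbb E^t[\theta_y\theta_{y'}]^2}\ge0 .$$
Hence the angle between $\theta_y$ and $\theta_{y'}$ in the posterior's $L^2$ space tends to zero in probability. These positive functions sum to the constant $1$, so the angle between each of them and $1$ also tends to zero. Thus all posterior variances tend to zero in probability. Bayes' rule gives
$$p_{t+1}(y)-p_t(y)=\mathrm{Cov}^t(\theta_y,\theta_{Y_{t+1}})/p_t(Y_{t+1}),$$
and (ii) follows by boundedness. ∎

*Proof of Theorem 5.1(a).* Every window has probability at least $(\eta/K)^\ell$. By Lemma B.1(i), the conditional laws of $p_t$ given any two windows are $o(1)$ apart. The corresponding objectives in (1) are then uniformly $o(1)$ apart on $\Delta_{\eta/K}$. By strong convexity, so are their minimizers. Thus $q_t$ is within $o(1)$ of a distribution that does not depend on the window.

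For a position-blind drafter, the windows form a time-homogeneous Markov chain for $t\ge\ell$. Coupling on a run of $\ell$ heads shows that it converges to stationarity, uniformly over drafters. So the law of $(p_t,W_t)$ pooled over $\ell\le t<T$ is also $o(1)$ from a product law, and the same conclusion holds.

Finally, $\mathbb E_p|p_t-\theta|_2^2\le1/t$, because the posterior mean has no larger squared error than the empirical frequencies. Therefore $\limsup\alpha_T\le\alpha_0$. ∎

*Proof of Theorem 5.1(b).* For $t\ge\ell$, let $f_t$ be the Euclidean projection of the window frequencies onto $\Delta_{\eta/K}$. For $t<\ell$, let $f_t=\nu$. This defines a position-blind drafter.

Under $q$, the window frequencies differ from $\bar q_t=\ell^{-1}\sum_{s=t-\ell}^{t-1}q_s$ by an average of $\ell$ martingale differences. Since $\bar q_t\in\Delta_{\eta/K}$, we get $\mathbb E_q|f_t-\bar q_t|_2\le\ell^{-1/2}$. The Lipschitz property, convexity and Lemma B.1(ii) now give
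$$\mathbb E_qD(p_t,f_t)\le\frac1\ell\sum_{s=t-\ell}^{t-1}\mathbb E_qD(p_s,q_s)+\frac C{\sqrt\ell}+o(1),$$
where $C$ depends only on $K$ and $\eta$.

Write $\mathcal L_p(q')$ and $\mathcal L_q(q')$ for the losses of $q'$ on target and drafter text, averaged over $t<T$. Averaging the last inequality gives
$$\mathcal L_q(f)\le\mathcal L_q(q)+C\ell^{-1/2}+o(1).$$
Under $p$ we have $\mathbb E_p|f_t-\theta|_2\le\ell^{-1/2}$ for $t\ge\ell$, so $\mathcal L_p(f)\le C\ell^{-1/2}+o(1)$. Comparing $q$ with $f$ in (1) yields
$$\lambda\mathcal L_p(q)\le\lambda\mathcal L_p(f)+(1-\lambda)\big(\mathcal L_q(f)-\mathcal L_q(q)\big)\le C\ell^{-1/2}+o(1).$$
Pinsker's inequality gives $D\ge\mathrm{TV}^2/2$ for all three divergences. By Jensen's inequality, $1-\alpha_T\le\sqrt{2\mathcal L_p(q)}$, which proves the claim. ∎
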